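# A sharp limit on dual feasible function bounds for multidimensional bin packing, and a new lower bound that passes it

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard lower bounds for packing $d$-dimensional boxes into identical bins add up the item volumes after modifying the sides by dual feasible functions. We compare such bounds with the number of bins needed when every side of the bin is multiplied by $\lambda\ge1$. For $\lambda=2$ the unmodified volume suffices, up to $d$ additional bins. We prove that, for every $\lambda<2$ and all sufficiently large $d$, even the best dual feasible functions can underestimate that number by a factor exponential in $d$. The same holds for every bound that maximizes the total item weight over a fixed family of at most $\exp(e^{cd})$ valid weightings, where $c=c(\lambda)>0$.

We then propose a linear programming bound $L^{\rm new}$, computable in polynomial time for fixed $d$, for which $\lambda=5/3$ suffices in every dimension: the items fit into $(1+\varepsilon)L^{\rm new}+O_{d,\varepsilon}(1)$ enlarged bins. This guarantee extends to items with prescribed sets of rotations. For that problem, without enlargement, we also show that the best dual feasible function bound, with each item counted in its lightest orientation, has asymptotic worst-case ratio $(1.691\ldots)^{-d}$ up to a factor polynomial in $d$.

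*Keywords:* Bin packing; Lower bound; Dual feasible function; Worst-case analysis; Resource augmentation

## 1. Introduction

In the $d$-dimensional bin packing problem ($d$BP), rectangular items must be placed, axis-parallel and without overlap, into as few identical rectangular bins as possible. Following Boschetti [5], we write $d$BP|O|F when the orientations are fixed and $d$BP|M|F when each item has its own set of allowed $90^\circ$ rotations.

Exact methods for these problems depend on good lower bounds. Martello et al. [13] showed that, for $d=3$, the continuous (volume) bound has asymptotic worst-case ratio $1/8$. Fekete and Schepers [8] strengthened it by applying a dual feasible function to each axis. Boschetti [5] gave stronger bounds of this kind, extended them to rotations, and asked for their worst-case ratio. The problem of choosing the best functions is studied by Caprara and Monaci [7] and Belov et al. [4].

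The best general guarantee we know for this approach comes from the harmonic algorithms of Caprara [6] and, with rotations, Sharma [15]. It gives asymptotic ratio $T_\infty^{-(d-1)}$, where $T_\infty=1.691\ldots$. Algorithms based on other arguments are given by Kar et al. [9] for $d=3$, and by Bansal et al. [2] for $d=2$ with slightly enlarged bins. Ray and Sandeep [14] prove hardness of approximation within $d^{1-\varepsilon}$ when $d$ is part of the input. We know of no earlier proof that the best dual feasible function bound must lose an exponential factor.

In this paper we ask how much the method can achieve. We consider the smallest factor $\lambda$ with the following property: in every dimension, the items fit into about as many bins as the bound indicates, once the bins are enlarged by $\lambda$ along each axis. For the continuous bound this factor is $2$. Our results are as follows.

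1. **Dual feasible functions do not lower the factor.** For every $\lambda<2$ they leave a gap exponential in $d$, for all large $d$. This applies to Boschetti's bound $L_B$ and to all conservative scales.
2. **The cause is the size of the family, not its product form.** Any fixed family of valid item weightings that avoids an exponential gap for some $\lambda<2$ must have doubly exponentially many members.
3. **The factor can be lowered to $5/3$,** asymptotically in the number of bins. We give a bound with $2^d$ real parameters that achieves this.
4. **With prescribed rotations the harmonic base is optimal.** For $\lambda=1$, the best dual feasible function bound that counts each item in its lightest orientation has asymptotic ratio $T_\infty^{-d}$, up to a polynomial factor.

The negative results are unconditional. They concern growing $d$, and we do not determine the exact ratio of $L_B$ for $d=3$.

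Section 2 fixes the notation and treats the continuous bound. Section 3 recalls the bounds from the literature, and Section 4 proves the limit on their performance. The new bound is presented in Section 5, and rotations are considered in Section 6.

## 2. Problem description

We scale the bin to $[0,1]^d$. An instance $I$ of $d$BP|O|F is a list of items $x^j\in(0,1]^d$, $j\in J$, each given by its side lengths. We denote by $mI$ the instance formed by $m$ copies of $I$. Let $Z_\lambda(I)$ be the minimum number of bins $[0,\lambda]^d$ that hold $I$, and let $Z=Z_1$. We write $[d]=\{1,\ldots,d\}$.

### 2.1. Definitions

A *weighting* is a function $w:(0,1]^d\to[0,1]$ whose sum is at most $1$ on every list of items, repetitions allowed, that fits into one unit bin. A nonempty family $\mathcal W$ of weightings gives the lower bound

$$L_{\mathcal W}(I)=\sup_{w\in\mathcal W}\sum_{j\in J}w(x^j)\le Z(I).$$

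The family may depend on $d$ and $\lambda$, but not on the instance. The maximizing weighting does depend on the instance.

The *asymptotic worst-case ratio* of a bound $L$ at enlargement $\lambda$ is

$$\rho(L,\lambda)=\lim_{z\to\infty}\ \inf\{L(I)/Z_\lambda(I): Z_\lambda(I)\ge z\}.$$

Rounding $L$ up to an integer does not change $\rho$, so we omit the rounding. An upper estimate for $\rho$ is also one for the absolute ratio used in [5].

### 2.2. The continuous lower bound $L_0$

Let $L_0(I)=\sum_{j\in J}\prod_i x_i^j$. The next statement follows from the familiar rounding to powers of two. We include it as the point of comparison.

**Theorem 1.** *For every instance, $Z_2(I)<L_0(I)+d$. Hence $\rho(L_0,2)\ge1$.*

**Proof.** Round every side up to a power of $1/2$. The total volume becomes $V\le2^dL_0(I)$. We show by induction on $d$ that fewer than $V/2^d+d$ bins of side $2$ suffice.

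For $d=1$, items taken in decreasing order fill every bin but the last exactly. For $d>1$, group the items by their last side $2^{-t}$, $t\ge0$, and pack each group into layers of that thickness by induction. The total thickness is less than $V/2^{d-1}+(d-1)\sum_{t\ge0}2^{-t}=V/2^{d-1}+2(d-1)$. Apply the case $d=1$ to the layers. □

### 2.3. Harmonic packing

Let $H(x)=\prod_i 1/\lfloor1/x_i\rfloor$. We use the following known result.

**Lemma 2** (Caprara [6]; Sharma [15, Theorem 3]). *For every $d$ and $\varepsilon>0$ there is a constant $K$ such that any instance can be packed, in polynomial time, into at most $(1+\varepsilon)\sum_j H(x^j)+K$ unit bins.*

The cited theorem gives fewer than $q^d+(q/(q-2))^d\sum_jH(x^j)$ bins for every integer $q\ge3$. By scaling, the lemma applies to bins of any rectangular shape.

## 3. Lower bounds for the $d$BP|O|F

### 3.1. The bounds by Fekete and Schepers

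A function $f:[0,1]\to[0,1]$ is *dual feasible* if $\sum_t f(s_t)\le1$ whenever $\sum_t s_t\le1$. Two examples are the identity and $U^{(1/2)}$, which equals $0$ below $1/2$, equals $1/2$ at $1/2$, and equals $1$ above $1/2$.

Fekete and Schepers [8] proved that $\prod_i f_i(x_i)$ is a weighting whenever $f_1,\ldots,f_d$ are dual feasible. The best bound of this form is

$$L_{\rm DFF}(I)=\sup_{f_1,\ldots,f_d}\ \sum_{j\in J}\prod_{i=1}^d f_i(x^j_i).$$

More generally, a *conservative scale* assigns values $f_i(j)\ge0$ to the individual items. It is required that $\sum_{j\in A}f_i(j)\le1$ whenever $A\subseteq J$ and $\sum_{j\in A}x_i^j\le1$. Then $\sum_j\prod_if_i(j)$ is a lower bound [8]. We denote the best such bound by $L_{\rm CS}$.

### 3.2. The bound by Boschetti

The bound $L_B$ of [5] extends to $d$ dimensions by taking one parameter for each axis. It has three components.

- $L_2^{\rm new}$ is the rounded-up value of a product of dual feasible functions.
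- $L_1'$ is a lower bound for a one-dimensional problem whose item sizes are such products.
- $L_1''$ splits some of the items into a set of items that each need their own bin and $d$ one-dimensional problems. Again, all sizes are given by one product of dual feasible functions.

A one-dimensional instance of total size $s$ needs at most $2s+1$ bins. Therefore

$$L_B\le2L_{\rm DFF}+d.\tag{1}$$

## 4. The limit of these bounds

**Theorem 3.** *Let $1\le\lambda<2$. There are an integer $W$ and constants $c>0$ and $d_0$, depending only on $\lambda$, such that the following hold for every $d\ge d_0$.*

*(a) For every family $\mathcal W$ of at most $\exp(e^{cd})$ weightings there is a nonempty instance $I$, with all sides equal to $1/W$ or $1-1/W$, such that*

$$Z_\lambda(mI)\ge e^{cd}\,L_{\mathcal W}(mI)\qquad\text{for all }m\ge1.$$

*In particular, $\rho(L_{\mathcal W},\lambda)\le e^{-cd}$.*

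*(b) The same conclusion holds for each of $L_{\rm DFF}$, $L_{\rm CS}$ and $L_B$.*

Theorems 1 and 3 show that the threshold is exactly $2$. The proof takes a sparse random set of item types. Any fixed weighting is small on a typical type, so a union bound deals with $\mathcal W$. The main work is to show that no packing can exploit the particular types chosen.

### 4.1. The instances

Fix an integer $W$ with $\lambda W\le2W-4$, and put $h=W-2$. In this section we multiply all lengths by $W$. The original bin has side $W$, and the enlarged bin fits into a cube of side $2h$.

Let $k\le d/2$ be a positive integer and $N=\binom dk$. For a $k$-subset $S\subseteq[d]$, an item of *type* $S$ has side $1$ on the axes of $S$ and side $W-1=h+1$ on the other axes. We call these sides *thin* and *long*.

Form a random family $\mathcal F$ by taking each $k$-subset independently with probability $\pi=W^{-k}$. The instance $I(\mathcal F)$ has $W^k$ items of each type in $\mathcal F$.

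We use one tail estimate. For numbers $a_S\in[0,1]$ and $t\ge 0$,

$$\Pr\Big[\sum_{S\in\mathcal F}a_S\ge2\pi\sum_Sa_S+t\Big]\le e^{-t}.\tag{2}$$

It follows from Markov's inequality for the exponential of the sum, since $1+\pi(e^a-1)\le e^{2\pi a}$ on $[0,1]$.

**Lemma 4.** *For a finite family $\mathcal W$ of weightings, $L_{\mathcal W}(I(\mathcal F))\le4+\ln|\mathcal W|$ with probability at least $1-e^{-2}$.*

**Proof.** Fix $w\in\mathcal W$, and let $a_S$ be $W^k$ times the weight of type $S$. Since $W^k$ items of one type fit into an original bin, $a_S\le1$.

One item of each of the $N$ types also fits into a single original bin: place the thin sides on $[W-1,W]$ and the long sides on $[0,W-1]$. Hence $\pi\sum_Sa_S\le1$. Apply (2) with $t=2+\ln|\mathcal W|$ and take a union bound. □

### 4.2. From packings to independent sets

Define a graph $G$ whose vertices are the pairs $(S,u)$ with $|S|=k$ and $u\in\{0,1\}^d$. Two distinct vertices $(S,u)$ and $(S',u')$ are adjacent if $u$ and $u'$ agree on $S\cup S'$.

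The *signature* of $(S,u)$ is $(S,u|_S)$. Distinct vertices with the same signature are adjacent. Let $\alpha(\mathcal F)$ be the largest size of an independent set all of whose vertices have $S\in\mathcal F$.

**Lemma 5.** *A cube of side $2h$ holds at most $h^k\alpha(\mathcal F)$ items with types in $\mathcal F$.*

**Proof.** All lengths are integers, so rounding the item positions down to integers keeps a packing feasible. Number the unit intervals of each axis $1,\ldots,2h$. A long side occupies $h+1$ consecutive intervals. It therefore contains interval $h$, and it contains $z$ or $z+h$ for every $z\in[h]$.

Fix $z\in[h]^d$. Call an item of type $S$ *active* if, for every $i\in S$, its thin side is interval $z_i$ or $z_i+h$. An active item contains the unit cell $z+hu$ for some $u\in\{0,1\}^d$. Choose one such $u$ and map the item to $(S,u)$.

Suppose two active items have images $(S,u)$ and $(S',u')$ that agree on $S\cup S'$. Both items then contain the cell whose coordinate is $z_i+hu_i$ for $i\in S\cup S'$ and $h$ elsewhere, which is impossible. Thus the map is injective and its image is independent, so at most $\alpha(\mathcal F)$ items are active.

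Each item is active for a fraction $h^{-k}$ of the vectors $z$. Averaging over $z$ gives the claim. □

The independent sets of $G$ are the concept classes with non-clashing teaching sets of size $k$ studied by Kirkpatrick et al. [10]. Simon [16] bounds their size by a pigeonhole argument on $k+1$ coordinates. We need a count of adjacent pairs, for which we use $2k$ coordinates.

Fix an integer $1\le\ell\le k$ and set

$$Q=\sum_{i=0}^{\ell}\binom ki^2,\qquad\tau=2(2k+1)Q,\qquad\Delta=\Big(\frac{d-k}{k}\Big)^{\ell}.$$

**Lemma 6.** *If $X$ is a set of at least $\tau N$ vertices with distinct signatures, then $G[X]$ has average degree at least $\Delta$.*

**Proof.** Choose a uniformly random $2k$-subset $T\subseteq[d]$, and let $X_T=\{(S,u)\in X:S\subseteq T\}$. Since $\binom{2k}k\ge4^k/(2k+1)$,

$$\mu:=\mathbb E|X_T|=\frac{|X|}{N}\binom{2k}{k}\ge2Q\,4^k.$$

Count the ordered pairs $(S,u),(S',u')$ of elements of $X_T$, equal pairs included, with $u|_T=u'|_T$. There are $4^k$ possible restrictions to $T$. By the Cauchy–Schwarz inequality, the expected number of these pairs is at least $\mu^2/4^k\ge2Q\mu$.

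Given $T$, the first vertex and $S'$, the signature of the second vertex is determined, and hence so is the vertex. Exactly $\binom ki^2$ of the $k$-sets $S'\subseteq T$ have $|S'\setminus S|=i$. So at most $Q|X_T|$ of the counted pairs have $|S'\setminus S|\le\ell$. The expected number of counted pairs with $|S'\setminus S|>\ell$ is therefore at least $Q\mu\ge\mu$.

Every such pair is adjacent in $G$. A fixed pair with $|S'\setminus S|=i>\ell$ lies in $X_T$ with probability

$$\frac{\mu}{|X|}\prod_{t=0}^{i-1}\frac{k-t}{d-k-t}\le\frac{\mu}{|X|\,\Delta}.$$

Thus $X$ contains at least $|X|\Delta$ ordered adjacent pairs. □

### 4.3. Independent sets in a random family

The next lemma uses the graph container procedure of Kleitman and Winston [11], with a potential adapted to signatures. Containers are used to pass to a random subfamily in the same way by Balogh et al. [1].

**Lemma 7.** *Let $s=2d\,2^kN/\Delta$. With probability at least $1-e^{-2}$,*

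$$\alpha(\mathcal F)\le2\pi\tau N+s+2^k(2ds+2).$$

**Proof.** For a vertex set $A$, let $A_\sigma$ be the set of its vertices with signature $\sigma$. Let $\Gamma(v)$ be the neighbourhood of $v$ in $G$, and put

$$\deg_A(v)=\sum_{\sigma:\,A_\sigma\ne\emptyset}\frac{|A_\sigma\cap\Gamma(v)|}{|A_\sigma|}.$$

If $A$ has at least $\tau N$ signatures, then some $v\in A$ has $\deg_A(v)\ge\Delta$. To see this, choose one vertex independently and uniformly from each nonempty $A_\sigma$. The chosen set has average degree at least $\Delta$ by Lemma 6, while its expected average degree is at most $\max_{v\in A}\deg_A(v)$.

Fix an order of the vertices. Given an independent set $Y$, start with $A=V(G)$ and $B=\emptyset$. While $A$ has at least $\tau N$ signatures, take the first $v\in A$ with $\deg_A(v)\ge\Delta$ and proceed as follows.

- If $v\notin Y$, delete $v$ from $A$.
- If $v\in Y$, move $v$ from $A$ to $B$ and delete $\Gamma(v)$ from $A$.

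Throughout the procedure, $B\subseteq Y\subseteq A\cup B$.

The potential $\sum_\sigma\ln(1+|A_\sigma|)$ is nonnegative, never increases, and is initially at most $d\,2^kN$. Removing $r$ vertices from a class of size $a\ge1$ decreases it by at least $r/(2a)$. Each step of the second kind therefore decreases it by at least $\Delta/2$, and so $|B|\le s$.

The final set $A$ is determined by the final set $B$, because running the procedure on $B$ in place of $Y$ produces the same steps. Since $|V(G)|\le4^d$, at most $(4^d+1)^s\le e^{2ds}$ final sets $A$ can occur. This collection does not depend on $\mathcal F$.

For a final set $A$, let $n_S\le2^k$ be the number of its signatures with first component $S$. Then $\sum_Sn_S<\tau N$. Apply (2) with $a_S=n_S/2^k$ and $t=2ds+2$, and take a union bound. With probability at least $1-e^{-2}$, every final set satisfies

$$\sum_{S\in\mathcal F}n_S\le2\pi\tau N+2^k(2ds+2).$$

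An independent set contains at most one vertex of each signature. If it uses only sets from $\mathcal F$, its size is thus at most $|B|+\sum_{S\in\mathcal F}n_S$. □

### 4.4. Proof of Theorem 3

Choose $\delta\in(0,1/2)$ so small that $(e/\delta)^{2\delta}\le e^{1/(2W)}$. Set

$$C=1+\lceil(5W)^{2/\delta}\rceil,\qquad c=\frac1{3CW},\qquad k=\lfloor d/C\rfloor,\qquad\ell=\lfloor\delta k\rfloor.$$

In what follows $d$ is sufficiently large in terms of these constants. In particular, $\ell\ge\delta k/2\ge 1$.

The estimate $\sum_{i\le\delta k}\binom ki\le(e/\delta)^{\delta k}$ gives $Q\le e^{k/(2W)}$. We also have

$$\Delta\ge(C-1)^{\delta k/2}\ge(5W)^k,\qquad\pi N\ge(C/W)^k\ge5^k.$$

It follows that

$$s+2^{k+1}ds\le\frac{6d^24^kN}{\Delta}\le6d^2\Big(\frac45\Big)^k\pi N\le\pi N,\qquad2^{k+1}\le\pi N.$$

The estimate of Lemma 7 thus yields $\alpha(\mathcal F)\le(2\tau+2)\pi N\le3\tau\pi N$.

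By Chebyshev's inequality, $|\mathcal F|\ge\pi N/2$ with probability at least $1-4/5^k$. Hence some family $\mathcal F$ satisfies this inequality together with the conclusions of Lemmas 4 and 7. Let $I=I(\mathcal F)$. By Lemma 5 and $W/h\ge e^{2/W}$,

$$Z_\lambda(mI)\ge\frac{m|\mathcal F|W^k}{h^k\alpha(\mathcal F)}\ge\frac{m\,e^{2k/W}}{6\tau}\ge m\,e^{k/W}\ge m\,e^{cd}(4+e^{cd}).\tag{3}$$

On the other hand, $L_{\mathcal W}(mI)\le m(4+\ln|\mathcal W|)\le m(4+e^{cd})$. This proves (a).

For (b), return to the unit bin and put $\theta=1/W$. A dual feasible function satisfies $f(\theta)=t\theta$ for some $t\in[0,1]$, and $f(1-\theta)\le1-t\theta$. On these two sizes, therefore,

$$f\le t\cdot\mathrm{id}+(1-t)\,U^{(1/2)}.\tag{4}$$

By multilinearity, $L_{\rm DFF}$ coincides on our instances with $L_{\mathcal W}$, where $\mathcal W$ consists of the $2^d$ products of $\mathrm{id}$ and $U^{(1/2)}$. For this family the argument above gives $L_{\rm DFF}(mI)\le m(d+4)$.

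Now consider a conservative scale for $mI$. On each axis there are either no thin sides or at least $W$ of them. Let $t\theta$ be the $W$th largest value assigned to a thin side on that axis, with $t=0$ if there is none. Then $t\le1$, and every long side has value at most $1-t\theta$. Apart from at most $W-1$ items, every thin side has value at most $t\theta$.

Thus (4) holds on all axes for all but at most $dW$ items, and each exceptional item contributes at most $1$. Consequently $L_{\rm CS}(mI)\le m(d+4)+dW$. Together with (1), this shows that all three bounds in (b) are at most $m\,e^{cd}$, and (3) completes the proof. □

## 5. A new lower bound for the $d$BP|O|F

By Theorem 3, a family of weightings that passes the threshold must have exponentially many bits of freedom. We obtain them by putting a density on the bin that need not be a product. Each item is charged the least mass it can cover.

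This is a coarse dual form of the position-indexed relaxations that go back to Beasley [3]. The contribution here is the choice of zones and the resulting guarantee.

### 5.1. Lower bound $L^{\rm new}$

Call $[1/6,5/6]$ the *centre* of an axis, and call the rest of $[0,1]$ its *margin*. For $r\in\{0,1\}^d$, *zone* $r$ consists of the points whose $i$th coordinate lies in the centre if $r_i=0$ and in the margin if $r_i=1$.

An interval of length $x$ in $[0,1]$ meets the centre in a length $b$ between

$$b^-(x)=\min\{2/3,\max\{0,x-1/6\}\}\quad\text{and}\quad b^+(x)=\min\{x,2/3\}.$$

It covers a fraction $a_0(x,b)=3b/2$ of the centre and a fraction $a_1(x,b)=3(x-b)$ of the margin.

An *option* $o$ for an item $x$ is a choice of $b_i\in\{b^-(x_i),b^+(x_i)\}$ for every axis. Put $a(o,r)=\prod_ia_{r_i}(x_i,b_i)$, and let $O_j$ be the set of options of item $j$. Define

$$L^{\rm new}(I)=\max\Big\{\sum_{j\in J}\ \min_{o\in O_j}\sum_ry_r\,a(o,r)\ :\ y\ge0,\ \sum_ry_r=1\Big\}.\tag{5}$$

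This is a linear program with $|J|+2^d$ variables and $O(2^d|J|)$ constraints.

**Theorem 8.** *For every instance, $L_0\le L^{\rm new}\le Z$.*

**Proof.** Spread mass $y_r$ uniformly over zone $r$. A placed item covers mass $\sum_ry_r\prod_ia_{r_i}(x_i,b_i)$. This expression is affine in each $b_i$, so it is at least its minimum over the options. The items in one bin cover total mass at most $1$. Hence the minimum in (5) defines a weighting, and $L^{\rm new}\le Z$. Taking $y_r$ equal to the volume of zone $r$ gives $L_0$. □

### 5.2. Worst-case performance

**Theorem 9.** *For every $d$ and $\varepsilon>0$ there is a constant $K'$ such that*

$$Z_{5/3}(I)\le(1+\varepsilon)L^{\rm new}(I)+K'$$

*for every instance. For fixed $d$ and $\varepsilon$, such a packing can be found in polynomial time. In particular, $\rho(L^{\rm new},5/3)\ge1$ in every dimension.*

An axis of length $5/3$ will either be cut into pieces of lengths $1$ and $2/3$, or be left whole. This gives three kinds of piece. To each kind we attach a length $\ell_\kappa$, a frequency $g_\kappa$ and a zone index $z_\kappa$.

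| $\kappa$ | $\ell_\kappa$ | $g_\kappa$ | $z_\kappa$ |
|---|---|---|---|
| 1 | $1$ | $2/3$ | $0$ |
| 2 | $2/3$ | $2/3$ | $1$ |
| 3 | $5/3$ | $1/3$ | $0$ |

Put $\sigma_\kappa(x,b)=g_\kappa\,a_{z_\kappa}(x,b)\lfloor\ell_\kappa/x\rfloor$.

**Lemma 10.** *For $0<x\le1$ and $b\in\{b^-(x),b^+(x)\}$, we have $\sigma_1+\sigma_2+\sigma_3\ge1$.*

**Proof.** The sum equals $bP+(x-b)M$, where

$$P=\Big\lfloor\frac1x\Big\rfloor+\frac12\Big\lfloor\frac5{3x}\Big\rfloor,\qquad M=2\Big\lfloor\frac2{3x}\Big\rfloor.$$

If $b=2/3$, it suffices that $P\ge3/2$.

If $b=x\le1/2$, then $xP\ge\frac23+\frac12(\frac53-x)>1$. If $b=x\in(1/2,2/3]$, then $P\ge2$, so again $xP\ge1$.

If $b=0$, then $x\le1/6$ and $xM\ge2(\frac23-x)\ge1$.

The remaining case is $b=x-1/6$ with $1/6<x\le5/6$. The sum is then $(x-1/6)P+M/6$, and the following table completes the proof.

| Range of $x$ | $P\ge$ | $M\ge$ | Sum $\ge$ |
|---|---|---|---|
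| $(1/6,2/9]$ | $0$ | $6$ | $1$ |
| $(2/9,1/4]$ | $7$ | $4$ | $19/18$ |
| $(1/4,1/3]$ | $11/2$ | $4$ | $9/8$ |
| $(1/3,5/12]$ | $4$ | $2$ | $1$ |
| $(5/12,1/2]$ | $7/2$ | $2$ | $29/24$ |
| $(1/2,2/3]$ | $2$ | $2$ | $1$ |
| $(2/3,5/6]$ | $2$ | $0$ | $1$ |

□

**Proof of Theorem 9.** Write $L=L^{\rm new}(I)$. Linear programming duality gives, for each item $j$, a probability distribution $\varphi_j$ on $O_j$ such that

$$\sum_{j\in J}\sum_{o\in O_j}\varphi_j(o)\,a(o,r)\le L\qquad\text{for every }r\in\{0,1\}^d.\tag{6}$$

A *compartment* of kind $\kappa\in\{1,2,3\}^d$ is a box with sides $\ell_{\kappa_1},\ldots,\ell_{\kappa_d}$. Put $g(\kappa)=\prod_ig_{\kappa_i}$. For an item $x$ that fits into this compartment, its *load* there is $\prod_i1/\lfloor\ell_{\kappa_i}/x_i\rfloor$.

Assign item $j$ to a kind at random. First draw an option from $\varphi_j$. Then draw the $\kappa_i$ independently, with probabilities proportional to $\sigma_{\kappa_i}(x^j_i,b_i)$. Only kinds into which the item fits have positive probability.

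By Lemma 10, each of these probabilities is at most $\sigma_{\kappa_i}(x_i^j,b_i)$. The floor factors cancel against the load. By (6), the expected total load of kind $\kappa$ is therefore at most

$$g(\kappa)\sum_j\sum_o\varphi_j(o)\,a\big(o,(z_{\kappa_1},\ldots,z_{\kappa_d})\big)\le g(\kappa)L.$$

We thus have a fractional assignment of items to kinds that satisfies $3^d$ load constraints. A vertex of the polytope of such assignments splits at most $3^d$ items. Give each split item its own bin. By Lemma 2, the remaining items of kind $\kappa$ fit into at most $(1+\varepsilon)g(\kappa)L+K$ compartments.

For each $D\subseteq[d]$, let $g_D=(2/3)^{|D|}(1/3)^{d-|D|}$. Take $\lceil(1+\varepsilon)g_DL+K\rceil$ bins of side $5/3$ and cut them along the axes in $D$. Each of these bins supplies one compartment of every kind $\kappa$ with $\{i:\kappa_i\ne3\}=D$, and all these kinds have $g(\kappa)=g_D$. So there are enough compartments.

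Since $\sum_Dg_D=1$, the total number of bins is at most $(1+\varepsilon)L+2^d(K+1)+3^d$. □

The doubly exponential count in Theorem 3 is of the right type.

**Corollary 11.** *Fix $\lambda\in[5/3,2)$. As $d\to\infty$, the least size of a family $\mathcal W$ with $\rho(L_{\mathcal W},\lambda)\ge1/2$ is $\exp(\exp(\Theta(d)))$. For $\lambda\ge2$ one weighting suffices.*

**Proof.** The lower estimate is Theorem 3(a), and the last statement is Theorem 1.

For the upper estimate, round each $y_r$ in (5) up to a multiple of $2^{-d}$ and then halve it. The resulting vector has sum at most $1$ and is at least $y/2$. It therefore defines a weighting that is at least half the original one. There are at most $\binom{3\cdot2^d}{2^d}\le8^{2^d}$ such vectors. Apply Theorem 9. □

### 5.3. A three-dimensional example

The new bound can exceed every dual feasible function bound already for $d=3$. Take bins of side $60$, and $720$ items of each of the sizes $(1,50,50)$, $(50,1,50)$ and $(50,50,1)$.

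The argument for (4) applies to the sizes $1/60$ and $5/6$, because ten thin sides fit next to a long one. Using the identity on $v$ axes and $U^{(1/2)}$ on the others gives $12v(5/6)^{v-1}$. Hence $L_{\rm DFF}=25$.

In (5), put mass $1/4$ on the central zone and on each of the three zones with exactly one margin coordinate. Every option then has weight $1/80$, so $L^{\rm new}\ge27$. This is the optimum. One bin holds $60$ items of any one size and $10$ of each of the other two, and nine bins of each of these three patterns hold all the items.

Take products of these three sizes over $\lfloor d/3\rfloor$ disjoint triples of axes, with full sides on any remaining axes. Both calculations factor over the triples, which gives the explicit estimate

$$\rho(L_{\rm DFF},1)\le(25/27)^{\lfloor d/3\rfloor}\qquad(d\ge3).$$

There is no dominance in the other direction. For cubes of side slightly above $1/2$, the bound $L_{\rm DFF}$ is exact and $L^{\rm new}$ is not. In practice one should take the larger of $L^{\rm new}$ and the classical bounds.

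## 6. Lower bounds for the $d$BP|M|F

Item $j$ now has a finite set $X_j\subseteq(0,1]^d$ of allowed orientations, and a packing uses one of them. As in Boschetti's bound $L_2^M$, any weighting $w$ gives the lower bound $\sum_j\min_{x\in X_j}w(x)$. Fixed orientations are a special case, so the limit of Theorem 3 persists.

### 6.1. Lower bound $L^{\rm new}$

Let $O_j$ in (5) contain the options of all the orientations in $X_j$.

**Theorem 12.** *With this definition, Theorems 8 and 9 hold for the $d$BP|M|F.*

**Proof.** The proof of Theorem 8 applies to whichever orientation is packed. In the proof of Theorem 9, drawing an option also fixes an orientation. We then obtain a fractional assignment of items to pairs consisting of an orientation and a compartment kind. There are still $3^d$ load constraints, and the rest of the proof is unchanged. □

### 6.2. The best dual feasible function bound

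Let

$$L^M_{\rm DFF}(I)=\sup_{f_1,\ldots,f_d}\ \sum_{j\in J}\min_{x\in X_j}\prod_{i=1}^df_i(x_i).$$

Up to rounding, this dominates $L_2^M$. Define $t_1=1$, $t_{i+1}=t_i(t_i+1)$ and $T_\infty=\sum_{i\ge1}1/t_i$.

**Theorem 13.** *For the $d$BP|M|F with $d\ge3$,*

$$T_\infty^{-d}\le\rho(L^M_{\rm DFF},1)\le d\,(\log d)^{O(1)}\,T_\infty^{-d}.$$

*The upper estimate holds already for identical items in cubic bins, with at most $d$ allowed orientations.*

**Proof.** The lower estimate is due to Sharma [15]. The function $1/(T_\infty\lfloor1/x\rfloor)$, with value $0$ at $0$, is dual feasible (Lee and Lee [12]). Orient each item so as to minimize $H$ and apply Lemma 2.

For the upper estimate we use the classical extremal sizes for harmonic packing. Let $p_i=1/(t_iT_\infty)$, so that $\sum_ip_i=1$. Put $n_i=\lfloor dp_i\rfloor$ for $i\ge2$, and $n_1=d-\sum_{i\ge2}n_i$. Then $n_1=dp_1+E$, where

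$$0\le E\le\sum_{i\ge2}\min\{1,dp_i\}=O(\log\log d),$$

because $t_{i+1}\ge t_i^2$.

Let $q$ be the last index with $n_q>0$. Since $\sum_{i\le q}1/(t_i+1)=1-1/t_{q+1}$, we can choose rational sizes $s_i>1/(t_i+1)$ with $\sum_{i\le q}s_i\le1$. Take identical items having $n_i$ sides of length $s_i$, and allow the $d$ cyclic shifts of the side vector.

A side of length $s_i$ contains in its interior one of the $t_i$ points $1/(t_i+1),\ldots,t_i/(t_i+1)$. A bin therefore holds at most $\prod_it_i^{n_i}$ items in any one orientation, and at most $d\prod_it_i^{n_i}$ items in all.

Fix dual feasible functions $f_1,\ldots,f_d$. The minimum weight over the $d$ shifts is at most their geometric mean. Over all the shifts, each axis receives the length $s_i$ exactly $n_i$ times. Since $\sum_if_a(s_i)\le1$ for each axis $a$, the weighted arithmetic–geometric mean inequality bounds this geometric mean by

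$$\prod_{a=1}^d\prod_{i\le q}f_a(s_i)^{n_i/d}\le\prod_{i\le q}\Big(\frac{n_i}{d}\Big)^{n_i}.$$

For any number of items, it follows that

$$\frac{L^M_{\rm DFF}}{Z}\le d\prod_{i\le q}\Big(\frac{n_it_i}{d}\Big)^{n_i}=d\,T_\infty^{-d}\prod_{i\le q}\Big(\frac{n_i}{dp_i}\Big)^{n_i}\le d\,T_\infty^{-d}\Big(1+\frac{E}{dp_1}\Big)^{n_1}\le d\,T_\infty^{-d}\,e^{T_\infty E}.$$

The last factor is $(\log d)^{O(1)}$. □

## 7. Conclusions

If a lower bound is measured by the enlargement of the bins that makes it sufficient in every dimension, dual feasible functions and conservative scales are no better than the plain volume. All of them need the factor $2$. Going below $2$ takes doubly exponentially many weightings, and a linear program over $2^d$ zones reaches $5/3$ asymptotically, with or without rotations.

The constant $c$ in Theorem 3 is very small, and the theorem applies only in large dimensions. It restricts the number of weightings, not the running time of an algorithm. The exact worst-case ratio of $L_B$ for $d=3$ remains open, as does the best enlargement factor attainable with general densities on the bin. We have not tested $L^{\rm new}$ inside an exact algorithm. For $d=3$ it has only eight parameters, which makes such a test a natural next step.
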